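# Second-Order Online Classification at First-Order Cost Against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order online classifiers, such as the second-order Perceptron, AROW and the cost-sensitive ACOG, pay $\Theta(d^2)$ operations per update in dimension $d$. Their diagonal and low-rank versions are faster, but lose the guarantee on general data. We show that this trade-off can be avoided. A randomized one-pass algorithm attains the full-matrix cost-sensitive mistake bound, up to a constant in its second-order term, in total time $\tilde O(dT+d^3)$ on $T$ samples. Nothing is assumed about rank, conditioning or noise. The bound holds with high probability against an adversary that picks each sample after seeing all earlier predictions, and each label after seeing the current one. The method gives second-order regret bounds for every convex Lipschitz loss, including the hinge loss, and extends to non-quadratic regularizers. For a fixed stream and a smooth, strongly convex loss, a second algorithm attains logarithmic regret in time $\tilde O(\mathrm{nnz}+d^\omega)$, which is the time bound of offline least squares.

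## 1 Introduction

In fraud detection, malicious URL filtering and similar tasks, samples arrive in a stream and the two kinds of error have very different costs. The source of the data may also react to the classifier's decisions. Cost-sensitive online classification [2] handles unequal costs by optimizing either a weighted sum of sensitivity and specificity or a weighted misclassification cost.

First-order methods for this problem take $O(d)$ time per sample, but their bounds are polynomial in the norm of the comparator, which can be huge when features are correlated. Second-order methods [3], [4], [5] maintain a $d\times d$ matrix, and can make this dependence logarithmic for comparators with bounded predictions. Zhao, Zhang, Wu, Hoi, Tan and Huang [1] brought second-order updates to the cost-sensitive setting with the ACOG algorithms. They identified the $\Theta(d^2)$ update as the main obstacle and offered two faster versions. The diagonal version discards correlations. The sketched version targets data of low effective rank, and its regret was left open.

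However, no published method that we know of combines the full-matrix guarantee with first-order running time on general data. The sketched Newton bound of [6] contains the discarded tail of the spectrum. The most recent full-matrix algorithms [7], [8], [9] still spend order $d^2$ time per round. There is even evidence of a barrier: under the online matrix–vector conjecture, maintaining a high-accuracy least-squares solution takes $d^{2-o(1)}$ amortized time per sample [10].

Our starting point is that a classifier need not approximate the second-order weight vector. Its scores only have to satisfy one inequality, and this inequality survives when the covariance is replaced by a matrix that *dominates* it on the span of the next $n$ samples. A random matrix of rank $\tilde O(n)$ does so. We apply this replacement recursively on a binary tree of time intervals, at a cost of $\tilde O(d)$ per round and level. Each sketch is exposed through only $n$ predictions before it is discarded, which is too few for an adversary to exploit.

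This leads to three results.

1. The full-matrix bounds on the cost and sum metrics, and on the regret for any convex Lipschitz loss, are attained against adaptive adversaries in time $\tilde O(dT+d^3)$ (Theorems 1–3).
2. On long streams, the regret bound of follow-the-regularized-leader with any sufficiently smooth potential is attained in $\tilde O(d)$ amortized time (Theorem 4).
3. On a fixed stream with a smooth, strongly convex loss, logarithmic regret is attained in time $\tilde O(\mathrm{nnz}+d^\omega)$ (Theorem 5).

The results are theoretical. Times are amortized and counted in exact arithmetic, and the logarithmic factors are large.

Section 2 presents the setting, the main algorithm and its guarantees. Section 3 treats sparse streams, and Section 4 concludes. Proofs and related work are in the appendices.

## 2 Setup and Algorithm

### 2.1 Problem Setting

In round $t=1,\dots,T$, the learner receives $x_t\in\mathbb R^d$, computes a score $p_t$, and publishes a prediction $\hat y_t$ from a fixed set of $q$ values. It then receives a label or a loss function.

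An *adaptive adversary* chooses $x_t$ as any function of its own coins and $\hat y_1,\dots,\hat y_{t-1}$. The feedback of round $t$ may also depend on $\hat y_t$. The adversary knows the algorithm and has unlimited computing power, but observes only the published predictions.

In classification, $y_t\in\{-1,1\}$ and $\hat y_t=\mathrm{sign}(p_t)$, so $q=2$. Let $T_p,T_n$ count the positive and negative samples, and let $M_p,M_n$ count the mistakes on them. The metrics of [1], [2] are

$$
cost=c_pM_p+c_nM_n,\qquad sum=1-\alpha_p\frac{M_p}{T_p}-\alpha_n\frac{M_n}{T_n}.
$$

Both are determined by $\rho M_p+M_n$, with $\rho=c_p/c_n$ for $cost$ and $\rho=\alpha_pT_n/(\alpha_nT_p)$ for $sum$. As in the theorems of [1], $\rho$ is given.

Time means the number of operations on real numbers. The notation $\tilde O$ hides factors polylogarithmic in $d$, $T$, $q$ and $1/\delta$, where $\delta$ is the failure probability. We write $\|v\|_A^2=v^\top Av$ and $[s]_+=\max(s,0)$.

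### 2.2 Algorithm

All our losses use one interface. After producing $p_t$, the algorithm is given a *slope* $\theta_t$ and a *centre* $a_t$. These define the linearized regret against $u\in\mathbb R^d$,

$$
r_t(u)=\theta_t(a_t-u^\top x_t).
$$

**A fixed covariance.** Suppose first that the covariance $RR^\top$ is fixed during a run of rounds, called an *epoch*, and that the weight vector starts at $\mu$. We seek scores $p_t$ and numbers $\lambda_t$ such that, on every initial segment of the epoch,

$$
\sum_t\theta_tp_t\le \mu^\top g-\tfrac12\|R^\top g\|^2+\tfrac12\sum_t\theta_t^2\lambda_t,
\qquad \lambda_t\le2\|R^\top x_t\|^2, \tag{1}
$$

where $g=\sum_t\theta_tx_t$. Gradient descent preconditioned by $RR^\top$ satisfies the first inequality with equality for $\lambda_t=\|R^\top x_t\|^2$, but it costs $d^2$ per round.

To obtain (1) faster, set

$$
L=\lceil\log_2(d+1)\rceil,\quad J=\lceil\log_2T\rceil+2,\quad
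\varepsilon=\frac1{2(L+J)},\quad \delta_0=\frac{\delta}{(L+J+2)T},
$$

and $m_j=K2^j$, where $K=\tilde O(1)$ is a sufficiently large power of two. A *halving map* is a rescaled subsampled randomized Hadamard transform $\Pi:\mathbb R^{2m_j}\to\mathbb R^{m_j}$, with $0\le j\le L$. It is applied in time $\tilde O(m_j)$. For any fixed family of at most $q^{2^j}$ subspaces of dimension at most $2^j$, with probability at least $1-\delta_0$,

$$
\|v\|^2\le\|\Pi v\|^2\le(1+\varepsilon)\|v\|^2\quad\text{for all $v$ in these subspaces}. \tag{2}
$$

Appendix A.1 derives this from known results.

The whole epoch is the *block* of level $L$. For $j<L$, the blocks of level $j$ are the consecutive runs of $2^j$ rounds, counted from the start of the epoch. The last one may be cut short. A block $b$ of level $j$ holds a vector $\mu_b$, a matrix $V_b\in\mathbb R^{d\times m_j}$, and a running sum $g_b$ that starts at zero.

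> **Algorithm 1: Sketch Tree** (input $\mu,R$)
>
> 1. Give the top block the vector $\mu$ and the matrix $R$, padded with zero columns.
> 2. In each round, open the lower blocks that begin there, from the top down. For a block $b'$ with parent $b$, draw a fresh halving map $\Pi$ and set
> $$\mu_{b'}=\mu_b-V_bV_b^\top g_b,\qquad V_{b'}=V_b\Pi^\top.$$
> 3. With $b$ the current block of level 0, return $p_t=\mu_b^\top x_t$ and $\lambda_t=\|V_b^\top x_t\|^2$.
> 4. On receiving $\theta_t$, add $\theta_tx_t$ to $g_b$ in all open blocks.

**Learning the covariance.** Put $z_t=\theta_t(-x_t,a_t)\in\mathbb R^{d+1}$ and $\bar u=(u,1)$, so that $r_t(u)=z_t^\top\bar u$. The exact second-order regularizer would be $\sum_t r_t(u)^2$. We instead keep the rows $z_t$ in compressed *buckets*, and move a direction into the regularizer only when it has become significant.

New rows enter a buffer, which counts as a bucket of height 0. When the buffer has $m_L$ rows, it is sealed and a new buffer starts. Whenever two sealed buckets have the same height, they are stacked and multiplied by $(1+\varepsilon)^{-1/2}\Pi$, with a fresh halving map $\Pi$. The result replaces them, with height one greater. There are at most $J$ buckets, and all heights are at most $J$.

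The directions moved so far form a positive semidefinite matrix $C\in\mathbb R^{(d+1)\times(d+1)}$, initially zero. Let $C_x$ be its leading $d\times d$ block, and let $Z_x$ be the first $d$ columns of a bucket $Z$. For a parameter $\gamma>0$, we maintain $A=\gamma I+C_x$, a factor $R$ with $RR^\top=A^{-1}$, and

$$
\Phi(u)=\frac\gamma2\|u\|^2+\frac12\bar u^\top C\bar u+\sum_{t\text{ kept}}\theta_t(u^\top x_t-p_t).
$$

> **Algorithm 2: Second-Order Learning with a Sketch Tree** (input $\gamma$)
>
> 1. Start an epoch of Algorithm 1 with $\mu=\arg\min\Phi$ and the current $R$.
> 2. In each round, obtain $p_t,\lambda_t$, receive $\theta_t,a_t$, and insert $z_t$ into the buffer. If $\sum\theta_t^2\lambda_t\le1$ over the epoch so far, mark the round as *kept* and continue. Otherwise close the epoch.
> 3. When the epoch closes, repeat the following for each bucket $Z$.
>    - Let $Y=Z_xR$, without forming the product. If $Y=0$, go to the next bucket.
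>    - By power iteration, find a unit vector $e$ in the range of $Y$ with $\|Y^\top e\|^2\ge\frac12\|Y\|^2$.
>    - If $\|Y^\top e\|^2<1/(2J)$, go to the next bucket.
>    - Otherwise *commit* $v=Z^\top e$: set $C\leftarrow C+vv^\top$ and $Z\leftarrow Z-ev^\top$, and update $R$.
> 4. Return to step 1.

### 2.3 Theoretical Analysis

The bounds involve the exact second-order matrix, which the algorithm never forms:

$$
\Gamma=\gamma I+\sum_{t=1}^T\theta_t^2x_tx_t^\top,\qquad D=\ln\det(\Gamma/\gamma).
$$

We first state a general inequality, and then apply it to the two metrics and to regret.

**Theorem 1.** *Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 2 satisfies, for all $u\in\mathbb R^d$,*

$$
\sum_{t=1}^T\big(r_t(u)-r_t(u)^2\big)\le\frac\gamma2\|u\|^2+9D+\sum_{t=1}^T[\theta_t(a_t-p_t)]_+,
$$

*and uses time $\tilde O(dT+d^2(1+D))$ and memory $\tilde O(d^2)$.*

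**Remark.** We have $D\le d\ln(1+\sum_t\theta_t^2\|x_t\|^2/(\gamma d))$. If the inputs and $1/\gamma$ are polynomially bounded, the time is therefore $\tilde O(dT+d^3)$. Up to logarithms, this is the cost of reading dense input and performing one Gaussian elimination. The amortized time is polynomially below $d^2$ once $T\ge d^{1+\Omega(1)}$, and it is $\tilde O(d)$ once $T\ge d^2$. Fast matrix multiplication is not used.

For classification, let $c_t=\rho$ if $y_t=1$ and $c_t=1$ otherwise. Let $\mathcal L(u)=\sum_tc_t[1-y_tu^\top x_t]_+$, which is the cumulative loss $\ell^{II}$ of [1].

**Theorem 2.** *Run Algorithm 2 with $\hat y_t=\mathrm{sign}(p_t)$ and $a_t=0$. Take $\theta_t=-c_ty_t$ on mistakes and $\theta_t=0$ otherwise. On the event of Theorem 1, for all $u\in\mathbb R^d$,*

$$
\rho M_p+M_n\le\mathcal L(u)+6\sqrt{D\,u^\top\Gamma u}.
$$

*Hence, with the corresponding choices of $\rho$,*

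$$
cost\le c_n\Big[\mathcal L(u)+6\sqrt{D\,u^\top\Gamma u}\Big],\qquad
sum\ge1-\frac{\alpha_n}{T_n}\Big[\mathcal L(u)+6\sqrt{D\,u^\top\Gamma u}\Big].
$$

**Remark.** For $\rho=1$ this is the second-order Perceptron bound [3], with 6 in place of 1. That algorithm spends $d^2$ time per mistake, hence $\Theta(d^2T)$ on a stream with a constant noise rate.

To see what the bound says for imbalanced data, suppose $\rho\ge1$, $\|x_t\|\le1$, $\|u\|\le U$ and $|u^\top x_t|\le B$ with $B\ge1$. Take $\gamma=\rho^2/U^2$. Then $u^\top\Gamma u\le B^2\rho(\rho M_p+M_n+\rho)$. Solving the resulting quadratic inequality gives, with $\bar{\mathcal L}=\alpha_n\mathcal L(u)/T_n$,

$$
1-sum\le\bar{\mathcal L}+O\Big(B\sqrt{\bar{\mathcal L}D/T_p}+\frac{1+B^2D}{T_p}\Big),
\qquad D\le d\ln\Big(1+\frac{TU^2}{d}\Big).
$$

The comparator norm appears only inside the logarithm.

Next, let the feedback be a convex loss $f_t$ on $[-B,B]$ with a subgradient $f_t'$ bounded by $G$. Let $\beta\ge0$ satisfy

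$$
f_t(v)-f_t(w)\le f_t'(v)(v-w)-\beta f_t'(v)^2(v-w)^2\qquad(v,w\in[-B,B]). \tag{3}
$$

Every convex loss allows $\beta=0$, and exp-concave losses allow $\beta>0$ [5].

We publish the point $\hat y_t$ of the grid $\{kB/T:k\in\mathbb Z,\ |k|\le T\}$ nearest to $p_t$. Set $\sigma_t=f_t'(\hat y_t)$, except that $\sigma_t=0$ when $|p_t|>B$ and $f_t'(\hat y_t)(p_t-\hat y_t)<0$. Call $u$ *admissible* if $|u^\top x_t|\le B$ for all $t$, and write $Regret(u)=\sum_t[f_t(\hat y_t)-f_t(u^\top x_t)]$.

**Theorem 3.** *Run Algorithm 2 with $a_t=\hat y_t$ and $\theta_t=\eta\sigma_t$, where $\eta>0$. On the event of Theorem 1, every admissible $u$ satisfies*

$$
Regret(u)\le\frac{\gamma\|u\|^2+18D}{2\eta}+4B^2[\eta-\beta]_+\sum_t\sigma_t^2+GB.
$$

**Remark.** Let $\|x_t\|\le1$, $\|u\|\le U$ and $\gamma=U^{-2}$. For non-smooth losses, including both hinge losses of [1], tuning $\eta$ gives regret $GB\sqrt{dT}$ up to logarithmic factors. When $\beta>0$, the choice $\eta=\beta$ gives the $O(\beta^{-1}d\log T)$ bound of the Online Newton Step [5], for fixed $G$, $B$ and $U$.

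The sketch tree also handles non-quadratic regularizers. Let $\Psi:\mathbb R^d\to\mathbb R$ be convex, with $\Psi(0)=0$ and a Hessian that is $\Lambda$-Lipschitz in operator norm. Its conjugate $\Psi^*$ is the regularizer. Normalize so that $G=1$, $\|x_t\|\le1$ and $x_t^\top\nabla^2\Psi(z)x_t\le1$ for all $t,z$. The usual bound for follow-the-regularized-leader is then $\Psi^*(u)/\eta+\eta T/2$.

**Theorem 4.** *Suppose $\nabla\Psi$ and $\nabla^2\Psi$ can be evaluated in time $\tau$, and let $0<\eta\le1/\Lambda$. There is an algorithm with running time $\tilde O\big(dT+(1+\Lambda\eta T)(\tau+d^3)\big)$ such that, against any adaptive adversary and with probability at least $1-\delta$, every admissible $u$ satisfies*

$$
Regret(u)\le\Psi^*(u)/\eta+2\eta T+B.
$$

**Remark.** With $\eta$ of order $T^{-1/2}$, the regularizer is consulted only $O(1+\Lambda\sqrt T)$ times. However expensive it is, the amortized time is $\tilde O(d)$ on long streams.

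## 3 Enhanced Algorithm for Sparse Streams

Algorithm 2 does not profit from sparse samples. In this section we obtain a per-sample cost that depends only on sparsity, as sought in [1], and we lower the additive term to $d^\omega$. Here $\omega>2$ is any exponent for which $n\times n$ matrices can be multiplied in time $O(n^\omega)$. We write $\mathrm{nnz}=\sum_t\max(1,\|x_t\|_0)$.

The assumptions are stronger. The stream is fixed in advance, and samples may be stored and read again. Each loss $f_t:\mathbb R\to\mathbb R$ is $c_t$-smooth and $\alpha c_t$-strongly convex, where $c_t\in(0,1]$ is revealed with the loss and $\alpha\in(0,1]$ is a constant. Its minimum is attained in $[-B,B]$ and normalized to 0. The cost-weighted squared loss is the main example.

### 3.1 Nested Sketched Algorithm

For smooth losses, the sketch needs to be only as large as the *effective dimension* of an interval, however many rounds the interval contains. For $N\succeq0$, this dimension is $\varphi(N)=\mathrm{tr}\,N(I+N)^{-1}$. For an interval $\mathcal I$, put

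$$
F_{\mathcal I}(w)=\sum_{t\in\mathcal I}f_t(w^\top x_t),\qquad H_{\mathcal I}=\sum_{t\in\mathcal I}c_tx_tx_t^\top.
$$

The parameters take new values here. Let $k_j=40^{j-1}$, and let $L$ be least with $k_L>d$. Set $\varepsilon=1/(4L)$, $\zeta=1/(LT^2)$ and $m_j=Kk_j$, where $K=\lceil C_0\alpha^{-1}\varepsilon^{-2}\ln(2dT/\delta)\rceil$ for a large constant $C_0$.

A *node* of level $j$ learns weights of the form $\mu+Va$, with $V\in\mathbb R^{d\times m_j}$.

> **Algorithm 3: Node$(j,\mu,V)$**
>
> Set $a=0$ and $A=I_{m_j}$. While the stream lasts and $\varphi(A-I)<k_j$, perform the following *step*.
>
> 1. Compute a square matrix $W$ with $WW^\top=A^{-1}$.
> 2. If $j=1$, process one round, predicting $\mu^\top x_t+a^\top(V^\top x_t)$ clipped to $[-B,B]$. If $j>1$, draw a standard Gaussian matrix $\Xi\in\mathbb R^{m_j\times m_{j-1}}$, set $U=\sqrt{(1+\varepsilon)/m_{j-1}}\,\Xi$, and run Node$(j-1,\mu+Va,VWU)$.
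> 3. Let $\mathcal I$ be the rounds just processed, and let $N_{\mathcal I}=\frac\alpha2V^\top H_{\mathcal I}V$. Compute $\hat N$ with $N_{\mathcal I}\preceq\hat N\preceq2N_{\mathcal I}$, directly if $j=1$ and by a sparse embedding otherwise. Set $A'=A+\hat N$.
> 4. Let $\Phi_{\mathcal I}(v)=F_{\mathcal I}(\mu+Vv)+\frac12\|v-a\|_A^2$. Starting from $v=a$, apply $v\leftarrow v-\frac\alpha2A'^{-1}\nabla\Phi_{\mathcal I}(v)$ a total of $\lceil\frac2\alpha\ln(2\,\mathrm{tr}A'/\zeta^2)\rceil$ times.
> 5. Set $a\leftarrow v$ and $A\leftarrow A'$.

The learner runs Node$(L,0,[\,I_d\ \ 0\,])$. In this node $A-I$ has rank at most $d<k_L$, so it lasts for the whole stream.

### 3.2 Theoretical Analysis

**Theorem 5.** *Under the assumptions of this section, with probability at least $1-\delta$, Algorithm 3 satisfies, for all $u\in\mathbb R^d$,*

$$
Regret(u)\le\frac12\|u\|^2+\frac{8B^2}\alpha D'+B^2,\qquad
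D'=\ln\det\Big(I+\frac\alpha2\sum_tc_tx_tx_t^\top\Big),
$$

*and runs in time $\tilde O(\mathrm{nnz}+d^\omega)$. Here $\tilde O$ also hides powers of $\ln(2+\max_t\|x_t\|)$.*

**Remark.** Rescaling the samples puts any coefficient in front of $\|u\|^2$. For the squared loss this is, up to constants, the bound of online ridge regression [11], obtained within the time bound for offline least squares [12], [13].

For cost-sensitive classification with $\rho\ge1$, take $f_t(v)=c_t(v-y_t)^2/2$, with $c_t=1$ on positives and $c_t=1/\rho$ on negatives. A wrong sign costs at least $c_t/2$, so

$$
\rho M_p+M_n\le\rho\Big[\sum_tc_t(u^\top x_t-y_t)^2+\|u\|^2+16D'+2\Big].
$$

## 4 Conclusion

Full-matrix guarantees for online linear prediction do not require quadratic time per round, even for cost-sensitive mistakes and non-smooth losses on adaptively chosen data. Short-lived random sketches that dominate the covariance are enough. For smooth, strongly convex losses on a fixed stream, online learning meets the time bound of offline least squares.

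Questions that remain open include (i) input-sparsity time for the hinge loss or against adaptive adversaries, and (ii) finite-precision versions with logarithmic factors small enough for practice.

## Appendix A: Proofs of Theorems

### A.1 Tools

We use three published results. The constant $C_1$ is absolute.

**Fact 1** ([14, Theorem 3.1] combined with [15, Theorem 12.32]). *Let $n$ be a power of two, let $\mathcal E\subset\mathbb R^n$ be finite, and let $0<\epsilon,\delta<1$. Suppose $C_1\epsilon^{-2}\ln(2|\mathcal E|/\delta)\ln^4(2n/\delta)\le m\le n$. Multiply by random signs, apply the orthogonal Walsh–Hadamard transform, keep $m$ independent uniform coordinates, and scale by $\sqrt{n/m}$. With probability at least $1-\delta$, this preserves every squared norm in $\mathcal E$ within a factor $1\pm\epsilon$.*

**Fact 2** [16]. *For a nonzero $n\times n$ matrix $S\succeq0$, power iteration from a Gaussian start gives, after $O(\log(2n/\delta))$ multiplications, a unit vector $e$ with $e^\top Se\ge\frac12\|S\|$, with probability at least $1-\delta$.*

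**Fact 3** [13], [17]. *There is a data-independent random matrix $S$, with $O(m\log(2m/\delta))$ rows and $O(\log(2m/\delta))$ nonzeros per column, such that any fixed $Y$ with $m$ columns satisfies $Y^\top Y\preceq(SY)^\top SY\preceq2Y^\top Y$ with probability at least $1-\delta$.*

To obtain (2), take a $1/4$-net of the unit sphere in each subspace. The nets have at most $(9q)^{2^j}$ points in total. Thus Fact 1 applies with $m=K2^j$, $\epsilon=\varepsilon/6$ and failure probability $\delta_0$, for some $K=\tilde O(1)$. Distortion $\varepsilon/6$ on a $1/4$-net implies distortion $\varepsilon/3$ on the subspace. Rescaling by $(1-\varepsilon/3)^{-1/2}$ gives (2).

### A.2 Proof of Theorem 1

Call a block $b'$ with parent $b$ *good* if its halving map satisfies (2) on $V_b^\top\mathrm{span}\{x_t:t\in b'\}$.

**Lemma 1.** *Against an adaptive adversary, each block below the top level is good with probability at least $1-\delta_0$, conditionally on the history before its map is drawn.*

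**Proof.** Fix that history and the adversary's coins. This fixes $V_b$. If $b'$ has level $j$, the samples in its at most $2^j$ rounds are determined by the predictions published in those rounds. There are at most $q^{2^j}$ strings of predictions. So the subspace in question is contained in one of at most $q^{2^j}$ subspaces of dimension at most $2^j$, and this family does not depend on $\Pi$. Apply (2). ∎

**Lemma 2.** *If all these blocks are good, then (1) holds for arbitrary slopes. An epoch of $n$ rounds takes time $\tilde O(dn+d^2)$ in Algorithm 1.*

**Proof.** Applying the upper bound in (2) at each level gives $\lambda_t\le(1+\varepsilon)^L\|R^\top x_t\|^2\le2\|R^\top x_t\|^2$.

Cut all blocks at the end of the given initial segment, and let $g_b$ denote the final sum in block $b$. We show by induction on the level that

$$
\sum_{t\in b}\big(\theta_tp_t-\tfrac12\theta_t^2\lambda_t\big)\le\mu_b^\top g_b-\tfrac12\|V_b^\top g_b\|^2. \tag{4}
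$$

At level 0 this is an equality. Otherwise, let $b_1,b_2,\dots$ be the children of $b$, and put $w_i=V_b^\top g_{b_i}$. By construction,

$$
\mu_{b_i}^\top g_{b_i}=\mu_b^\top g_{b_i}-\sum_{l<i}w_l^\top w_i.
$$

The vector $g_{b_i}$ lies in the span of the samples of $b_i$, so goodness gives $\|V_{b_i}^\top g_{b_i}\|\ge\|w_i\|$. By the induction hypothesis, the left side of (4) is at most

$$
\mu_b^\top g_b-\sum_i\sum_{l<i}w_l^\top w_i-\frac12\sum_i\|w_i\|^2
=\mu_b^\top g_b-\frac12\Big\|\sum_iw_i\Big\|^2.
$$

This proves (4), and the top block gives (1).

At most $1+n/2^j$ blocks of level $j$ are opened. Each needs two matrix–vector products and $d$ applications of $\Pi$, costing $\tilde O(d2^j)$. The running sums cost $O(dL)$ per round. Summing over $j$ gives the time bound. ∎

**The success event.** A commit lowers the rank of its bucket by one, because $e$ lies in the range of $Z$. An insertion raises the sum of the bucket ranks by at most one, and a merge does not raise it. Hence there are at most $T$ commits and at most $(J+1)T$ runs of power iteration. There are also at most $LT$ blocks below the top level and at most $T$ merges.

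Each merge and each run of power iteration draws fresh coins after its input is fixed. A merge needs (2) only on the column space of the stacked matrix, whose dimension is at most $d+1\le2^L$. We use Fact 2 with failure probability $\delta_0$. By Lemma 1 and a union bound, with probability at least $1-\delta$ all blocks are good and all these operations succeed. We assume this from now on.

**Lemma 3.** *Let $\Gamma_t=\gamma I+\sum_{i\le t}\theta_i^2x_ix_i^\top$. If an epoch starts after round $t$, then $A\preceq\Gamma_t\preceq4A$ at that moment.*

**Proof.** Write $h(Z)$ for the height of a bucket. We claim that at all times

$$
C+\sum_ZZ^\top Z\ \preceq\ \sum_{i\le t}z_iz_i^\top\ \preceq\ 2C+\sum_Z(1+\varepsilon)^{h(Z)}Z^\top Z. \tag{5}
$$

An insertion adds $z_tz_t^\top$ to all three expressions. A merge replaces a Gram matrix $S$ by one between $S/(1+\varepsilon)$ and $S$, and raises the height by one. A commit moves exactly $vv^\top$ from $Z^\top Z$ to $C$, and $(1+\varepsilon)^{h(Z)}\le2$. Each operation therefore preserves (5).

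The left inequality gives $A\preceq\Gamma_t$. When step 3 leaves a bucket, $\|Z_xR\|^2\le1/J$, that is, $Z_x^\top Z_x\preceq A/J$. This stays true while the other buckets are processed, since $A$ only increases. The right inequality then gives $\Gamma_t\preceq\gamma I+2C_x+2A\preceq4A$. ∎

**The number of epochs.** Let $E$ be the number of closed epochs. Let $s\in[0,1]$ be the value of $\sum\theta_t^2\lambda_t$ in the final, possibly empty, open epoch.

Consider an epoch starting after round $t_0$. By Lemmas 2 and 3, its samples satisfy $x_t^\top\Gamma_{t_0}^{-1}x_t\ge\lambda_t/8$. Since $\det(I+S)\ge1+\mathrm{tr}\,S$ for $S\succeq0$, the epoch multiplies $\det\Gamma_t$ by at least $1+\frac18\sum\theta_t^2\lambda_t$. Therefore

$$
D\ge E\ln\tfrac98+\ln\big(1+\tfrac s8\big)\ge(E+s)\ln\tfrac98\ge\frac{E+s}9. \tag{6}
$$

**The inequality.** At the start of an epoch, $\Phi$ is a quadratic with Hessian $A$ and minimizer $\mu$. The kept rounds form an initial segment of the epoch. With $g=\sum\theta_tx_t$ over this segment, (1) gives

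$$
\min_u\Big[\Phi(u)+g^\top u-\sum\theta_tp_t\Big]
=\min\Phi+\mu^\top g-\tfrac12\|R^\top g\|^2-\sum\theta_tp_t
\ge\min\Phi-\tfrac12\sum\theta_t^2\lambda_t.
$$

The last sum is at most 1. Commits only increase $\Phi$, and initially $\min\Phi=0$. So the final function satisfies $\Phi(u)\ge-(E+s)/2$ for all $u$. By (5), $\bar u^\top C\bar u\le\sum_tr_t(u)^2$. Hence

$$
\sum_{t\text{ kept}}r_t(u)\le\frac\gamma2\|u\|^2+\frac12\sum_tr_t(u)^2+\frac{E+s}2+\sum_t[\theta_t(a_t-p_t)]_+.
$$

Each of the $E$ rounds that are not kept satisfies $r_t(u)\le\frac12r_t(u)^2+\frac12$. Adding these inequalities and using (6) proves the bound.

**Time and memory.** By Lemma 2 and (6), the sketch trees cost $\tilde O(dT+d^2(1+D))$. There are at most $T/m_L$ merges, each costing $\tilde O(dm_L)$.

Consider a commit, and put $y=Y^\top e$. It multiplies $\det A$ by $1+\|y\|^2\ge1+1/(2J)$. Since $A\preceq\Gamma$, there are at most $4JD$ commits. Each updates the factor in time $O(d^2)$ by

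$$
R\leftarrow R-\Big(1-\frac1{\sqrt{1+\|y\|^2}}\Big)\frac{(Ry)y^\top}{\|y\|^2}.
$$

Power iteration is run at most $4JD+JE$ times, at a cost of $\tilde O(d^2)$ each. Computing $\arg\min\Phi$ from $R$ costs $O(d^2)$ per epoch. The open blocks, the buckets, $C$ and $R$ occupy $\tilde O(d^2)$ numbers. ∎

### A.3 Proof of Theorem 2

On a mistake $y_tp_t\le0$, so $\theta_t(a_t-p_t)\le0$ in every round. Let $\mathcal M$ be the set of mistakes. Applying Theorem 1 to $\kappa u$, for $\kappa>0$, gives

$$
\kappa\sum_{t\in\mathcal M}c_ty_tu^\top x_t\le\kappa^2u^\top\Gamma u+9D.
$$

Dividing by $\kappa$ and minimizing over it bounds the sum by $6\sqrt{D\,u^\top\Gamma u}$. Now add the inequalities $c_t\le c_t[1-y_tu^\top x_t]_++c_ty_tu^\top x_t$ over $t\in\mathcal M$. Their left sides add up to $\rho M_p+M_n$, which proves the first claim.

The other two follow from $cost=c_n(\rho M_p+M_n)$ and $1-sum=\frac{\alpha_n}{T_n}(\rho M_p+M_n)$. ∎

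### A.4 Proof of Theorem 3

Fix an admissible $u$. In a round where the exception sets $\sigma_t=0$, either $\hat y_t=B$ and $f_t'(B)<0$, or $\hat y_t=-B$ and $f_t'(-B)>0$. In both cases $\hat y_t$ minimizes $f_t$ on $[-B,B]$. Together with (3), this shows that in every round

$$
f_t(\hat y_t)-f_t(u^\top x_t)\le\Delta_t-\beta\Delta_t^2,\qquad\Delta_t=\sigma_t(\hat y_t-u^\top x_t). \tag{7}
$$

Moreover,

$$
\sigma_t(\hat y_t-p_t)\le GB/T. \tag{8}
$$

This follows from the grid spacing if $|p_t|\le B$. Otherwise the left side is nonpositive by the definition of $\sigma_t$.

Since $r_t(u)=\eta\Delta_t$, Theorem 1 and (8) give

$$
\sum_t(\Delta_t-\eta\Delta_t^2)\le\frac{\gamma\|u\|^2+18D}{2\eta}+GB.
$$

Combine this with (7) and $\Delta_t^2\le4B^2\sigma_t^2$. ∎

### A.5 Proof of Theorem 4

Run Algorithm 1 in epochs of $\lfloor1/(\Lambda\eta)\rfloor$ rounds, with slopes $\theta_t=\sigma_t$. At the start of an epoch, let $z=-\eta\sum\theta_tx_t$ over all earlier rounds, and take

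$$
\mu=\nabla\Psi(z),\qquad RR^\top=\eta(\nabla^2\Psi(z)+I).
$$

This costs $O(\tau+d^3)$ per epoch, so Lemma 2 gives the stated time. By Lemmas 1 and 2, with probability at least $1-\delta$, (1) holds in every epoch. In particular, $\lambda_t\le4\eta$.

The gradient sum $g$ of an epoch satisfies $\|\eta g\|\le1/\Lambda$. So the Hessian is at most $\nabla^2\Psi(z)+I$ on the segment from $z$ to $z-\eta g$. Taylor's theorem and (1) give

$$
\frac{\Psi(z-\eta g)-\Psi(z)}\eta\le-\mu^\top g+\frac12\|R^\top g\|^2\le\sum_t(2\eta-\theta_tp_t).
$$

Sum over epochs, and use $\Psi(z)\ge u^\top z-\Psi^*(u)$ at the final $z$. We obtain $\sum_t\sigma_t(p_t-u^\top x_t)\le\Psi^*(u)/\eta+2\eta T$. Now apply (7) with $\beta=0$, and (8). ∎

### A.6 Proof of Theorem 5

The function $\varphi$ is monotone in the semidefinite order. It satisfies $\varphi(N)\le\ln\det(I+N)$, and $\varphi(\kappa N)\le\kappa\varphi(N)$ for $\kappa\ge1$.

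The key step is part (iv) of the next lemma: restricting a smooth regularized problem to a slightly inflated random subspace does not raise its minimum. We use standard bounds for Gaussian matrices and chi-square variables [18].

**Lemma 4.** *Let $m=40n$ and $0<\varepsilon\le1$, and let $U=\sqrt{(1+\varepsilon)/n}\,\Xi$ with $\Xi\in\mathbb R^{m\times n}$ standard Gaussian. Fix $M\succeq0$ and put $H=\frac2\alpha M$. Fix a convex differentiable $F$ with*

$$
F(y')\le F(y)+\nabla F(y)^\top(y'-y)+\tfrac12\|y'-y\|_H^2\quad\text{for all }y,y'.
$$

*With probability at least $1-O(m)e^{-\Omega(\varepsilon^2n)}$:*

- *(i) $\|U\|^2\le140$;*
- *(ii) $\ln\det(I+U^\top MU)\le(1+\varepsilon)^2\ln\det(I+M)$;*
- *(iii) $\varphi(U^\top MU)\ge\frac1{20}\min(\varphi(M),n)$;*
- *(iv) if $\varphi(M)\le\alpha\varepsilon n/64$, then $\min_z[F(Uz)+\frac12\|z\|^2]\le\min_y[F(y)+\frac12\|y\|^2]$.*

**Proof.** Part (i) follows from $\|\Xi\|\le\sqrt m+2\sqrt n$, which fails with probability at most $e^{-n/2}$.

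By rotation invariance, take $M$ diagonal with entries $\nu_i$. With the stated probability, every row of $\Xi$ has squared norm in $[n/2,(1+\varepsilon)n]$. Hadamard's inequality gives

$$
\det(I+U^\top MU)=\det(I+M^{1/2}UU^\top M^{1/2})\le\prod_i\big(1+(1+\varepsilon)^2\nu_i\big),
$$

and Bernoulli's inequality gives (ii).

For (iii), scale $M(I+M)^{-1}$ down to a matrix $M'$ of trace $\min(\varphi(M),n)$. Then $M'\preceq M$ and $M'\preceq I$. Except with probability $e^{-n/2}$,

$$
\|M'^{1/2}\Xi\|\le\sqrt{\mathrm{tr}M'}+2\sqrt n\le3\sqrt n.
$$

So $S=\Xi^\top M'\Xi/n$ satisfies $S\preceq9I$, and the row norms give $\mathrm{tr}\,S\ge\frac12\mathrm{tr}M'$. Thus $\varphi(U^\top MU)\ge\varphi(S)\ge\mathrm{tr}\,S/10$, which proves (iii).

For (iv), let $y$ be the minimizer on the right, so that $\nabla F(y)=-y$. If $y=0$, take $z=0$. Otherwise, let $\mathcal S$ be spanned by $y$ and the eigenvectors of $H$ with eigenvalue above 1, and let $P$ project onto $\mathcal S^\perp$. Since $\varphi(H)\le\varepsilon n/32$,

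$$
k:=\dim\mathcal S\le1+\varepsilon n/16,\qquad\|PHP\|\le1,\qquad\mathrm{tr}\,PHP\le\varepsilon n/16.
$$

Let $z$ be the least-norm solution of $(I-P)Uz=y$. By the law of a quadratic form in an inverse Wishart matrix,

$$
\|z\|^2=\frac n{1+\varepsilon}\cdot\frac{\|y\|^2}\chi,\qquad\chi\sim\chi^2_{n-k+1}.
$$

The matrix $PU$ is independent of $(I-P)U$. Hence $Uz-y=PUz=\|y\|\chi^{-1/2}P\xi$ for a standard Gaussian vector $\xi$. This difference is orthogonal to $\nabla F(y)$. With $X=\xi^\top PHP\xi$, smoothness gives

$$
F(Uz)+\frac12\|z\|^2\le F(y)+\frac12\|y\|^2\,\frac{X+n/(1+\varepsilon)}\chi.
$$

We have $\mathbb E\chi\ge n-\varepsilon n/16$ and $\mathbb EX\le\varepsilon n/16$. By Bernstein's inequality, each variable is within $\varepsilon n/8$ of its mean, except with probability $2e^{-\Omega(\varepsilon^2n)}$. Then $\chi-X\ge(1-3\varepsilon/8)n\ge n/(1+\varepsilon)$, so the last fraction is at most 1. ∎

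**The success event.** For a step with interval $\mathcal I$, put $M_{\mathcal I}=W^\top N_{\mathcal I}W$ and $\Phi_{\mathcal I}^*=\min\Phi_{\mathcal I}$. Substituting $v=a+Wy$ shows that

$$
\Phi^*_{\mathcal I}=\min_y\big[F(y)+\tfrac12\|y\|^2\big],\qquad F(y)=F_{\mathcal I}(\mu+Va+VWy).
$$

This $F$ satisfies the hypothesis of Lemma 4 with $M=M_{\mathcal I}$.

When $U$ is drawn, the stream, the parent's state and the start of $\mathcal I$ are fixed. Only the end of $\mathcal I$ is not. We take a union bound over its at most $T$ values and over the at most $LT$ steps. With probability at least $1-\delta$, Lemma 4 then holds for every step above level 1, and every embedding from Fact 3 succeeds. We assume this from now on.

**Step 1: effective dimensions stay small.** Since $\|W\|\le1$,

$$
\varphi(A-I+N_{\mathcal I})-\varphi(A-I)=\mathrm{tr}\,W\big(I-(I+M_{\mathcal I})^{-1}\big)W^\top\le\varphi(M_{\mathcal I}). \tag{9}
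$$

For a node $b$, let $N_b$ be the sum of $N_{\mathcal I}$ over its steps. We show by induction on the level $j$ that each step has $\varphi(M_{\mathcal I})\le k_j$ and each node has $\varphi(N_b)\le2k_j$.

The second claim follows from the first. At the start of the last step, $\varphi(A-I)<k_j$ and $N_b\preceq A-I+N_{\mathcal I}$, so (9) applies.

For $j=1$, the first claim holds because $M_{\mathcal I}$ has rank at most one. For $j>1$, the child $b'$ has $N_{b'}=U^\top M_{\mathcal I}U$ and $\varphi(N_{b'})\le2k_{j-1}$. Lemma 4(iii) gives $\min(\varphi(M_{\mathcal I}),m_{j-1})\le40k_{j-1}=k_j$. Since $m_{j-1}>k_j$, the claim follows.

As $K\ge2560/(\alpha\varepsilon)$, the hypothesis of Lemma 4(iv) now holds in every step above level 1.

**Step 2: summing over the steps of a node.** For a node $b$ with interval $\mathcal I_b$, define

$$
Q_b=\min_w\big[F_{\mathcal I_b}(\mu+Vw)+\tfrac12\|w\|^2\big],\qquad D_b=\ln\det(I+N_b).
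$$

We claim that, summing over its steps,

$$
\sum_{\mathcal I}\ln\det(I+M_{\mathcal I})\le D_b,\qquad\sum_{\mathcal I}\Phi_{\mathcal I}^*\le(1+\zeta)^TQ_b. \tag{10}
$$

Let $N_-$ be the sum of the matrices $N_{\mathcal I}$ from earlier steps. Since $A\succeq I+N_-$,

$$
\ln\det(I+M_{\mathcal I})\le\ln\det(I+N_-+N_{\mathcal I})-\ln\det(I+N_-).
$$

This telescopes to the first claim.

For the second, note that $A'\preceq A+2N_{\mathcal I}$ and $A+\frac2\alpha N_{\mathcal I}\preceq\frac2\alpha A'$. So $\Phi_{\mathcal I}$ is 1-strongly convex and $\frac2\alpha$-smooth in the norm $\|\cdot\|_{A'}$. Let $a^*$ be its minimizer. For every $w$,

$$
\Phi^*_{\mathcal I}+\tfrac12\|w-a^*\|_{A'}^2\le F_{\mathcal I}(\mu+Vw)+\tfrac12\|w-a\|_A^2.
$$

Because $F_{\mathcal I}\ge0$ and $A\succeq I$, we have $\|a-a^*\|_{A'}^2\le2\,\mathrm{tr}(A')\,\Phi_{\mathcal I}^*$. Each gradient iteration multiplies the squared distance to $a^*$ by at most $1-\alpha/2$. The output $a'$ therefore satisfies $\|a'-a^*\|_{A'}^2\le\zeta^2\Phi_{\mathcal I}^*$. By Young's inequality,

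$$
\tfrac12\|w-a'\|_{A'}^2\le\tfrac{1+\zeta}2\|w-a^*\|_{A'}^2+\zeta\Phi_{\mathcal I}^*.
$$

Combining the last two displays,

$$
\Phi^*_{\mathcal I}+\tfrac12\|w-a'\|_{A'}^2\le(1+\zeta)\big[F_{\mathcal I}(\mu+Vw)+\tfrac12\|w-a\|_A^2\big].
$$

All terms are nonnegative. Iterating over at most $T$ steps from $a=0$, $A=I$, and minimizing over $w$, proves (10).

**Step 3: a single round.** In a step of level 1, put $p=(\mu+Va)^\top x_t$ and $\ell=\|W^\top V^\top x_t\|^2$. Suppose first that $\ell>0$. Then

$$
\Phi_{\{t\}}^*=\min_v\Big[f_t(v)+\frac{(v-p)^2}{2\ell}\Big],\qquad\det(I+M_{\{t\}})=1+\frac{\alpha c_t\ell}2.
$$

Let $\bar v$ be the minimizer clipped to $[-B,B]$, and let $\Delta=|\bar v-\hat y_t|$. Clipping increases neither the loss nor distances, and $|f_t'|\le2Bc_t$ on $[-B,B]$. Strong convexity then gives

$$
f_t(\hat y_t)-\Phi_{\{t\}}^*\le2Bc_t\Delta-\frac{\alpha c_t+1/\ell}2\Delta^2
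\le\frac{2B^2c_t^2\ell}{1+\alpha c_t\ell}\le\frac{4B^2}\alpha\ln\det(I+M_{\{t\}}). \tag{11}
$$

If $\ell=0$, then $\Phi^*_{\{t\}}=f_t(p)\ge f_t(\hat y_t)$, and the same bound holds.

**Step 4: the regret.** By Lemma 4(ii) and (iv), the child $b'$ of a step satisfies $D_{b'}\le(1+\varepsilon)^2\ln\det(I+M_{\mathcal I})$ and $Q_{b'}\le\Phi_{\mathcal I}^*$. Alternate these inequalities with (10), starting at the root, where $D_b=D'$. Since $(1+\varepsilon)^{2L}\le2$, we have $\sum_bD_b\le2D'$ at every level. Using (11) at the bottom,

$$
\sum_tf_t(\hat y_t)\le(1+\zeta)^{LT}Q+\frac{8B^2}\alpha D',\qquad
Q=\min_u\Big[\sum_tf_t(u^\top x_t)+\tfrac12\|u\|^2\Big].
$$

Finally, $(1+\zeta)^{LT}\le1+2/T$ and $Q\le\sum_tf_t(0)\le TB^2/2$. This proves the regret bound.

**Step 5: the running time.** A node of level $j$ that stops by its own rule has

$$
k_j\le\varphi(A-I)\le\varphi(2N_b)\le2D_b.
$$

At most one node per level is stopped by the end of the stream. So level $j$ has at most $1+4D'/k_j$ nodes. For $j>1$, the steps of level $j$ correspond to the nodes of level $j-1$, and thus number $O(1+D'/k_j)$.

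By Lemma 4(i), $\|V\|^2\le140^L$, which is polynomial in $d$. Each step therefore makes $\tilde O(1)$ gradient iterations.

A step of level 1 computes $\mu^\top x_t$ and $V^\top x_t$, and then works in dimension $K$. All these steps together cost $\tilde O(\mathrm{nnz})$.

In a step of level $j>1$, we apply the embedding of Fact 3 to the rows $\sqrt{c_t}\,x_t^\top$ first, and multiply by $V$ afterwards. A gradient needs one pass over $\mathcal I$ and $O(1)$ matrix–vector products. The remaining work is $O(1)$ products and factorizations of matrices with dimensions $\tilde O(d)\times\tilde O(k_j)$ or $\tilde O(k_j)\times\tilde O(k_j)$. The step thus costs $\tilde O(\mathrm{nnz}(\mathcal I)+dk_j^{\omega-1})$.

Summing over steps and levels gives $\tilde O(\mathrm{nnz}+d^\omega+D'd^{\omega-1})$. Since $D'=\tilde O(d)$, the proof is complete. ∎

## Appendix B: Related Work

### B.1 Cost-Sensitive Classification

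The two online metrics and the weighted hinge losses come from Wang, Zhao and Hoi [2]. Zhao et al. [1] added adaptive regularization and raised the question of retaining its benefit at first-order cost. Their sparse sketched algorithm takes $O(m^2+ms)$ amortized time for sketch size $m$ and sparsity $s$, without a regret bound. We do not analyze that algorithm.

### B.2 Online Learning

The forms of our bounds are classical [3], [5], [11], and the class of admissible comparators is that of [6]. Our contribution is the time in which the bounds are attained.

Recent work [7], [8], [9] removes or defers the Mahalanobis projections of the Online Newton Step and reaches $O(d^2)$ time per round. It treats general exp-concave optimization, where the learner outputs a feasible vector. We treat linear prediction, where the learner outputs a label or a number, and Lemma 1 relies on this difference. The rule defining $\sigma_t$ is the one-dimensional case of the constraint reduction of Cutkosky and Orabona, as refined by Cutkosky [19]. The update in Algorithm 3 is an inexact implicit update [20].

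### B.3 Sketching Methods

Sketched second-order learners [6], [21] approximate the curvature by a low-rank matrix plus a multiple of the identity. Their bounds depend on the discarded eigenvalues. They use less memory than our algorithms, which keep a full matrix and sketch its action on the near future.

Online row sampling maintains spectral approximations [22], also against adaptive streams [23]. Jiang, Peng and Weinstein [10] use it to maintain a $(1+\epsilon)$-approximate least-squares solution in total time $\tilde O(\mathrm{nnz}+\epsilon^{-4}d^5)$. This is the closest earlier running-time result we know. It controls the fit to past data within a relative error, and gives no mistake or regret bound.

We borrow several techniques. The union bound over prediction strings in Lemma 1 is the computation-paths argument of Ben-Eliezer et al. [24], applied here to each block separately. The buckets follow the standard merge-and-reduce scheme, whose robustness to adaptive input was noted in [25]. Preconditioning by a sparse embedding comes from offline regression [12], [13]. Lemma 4(iv) is related to the observation that random features increase the effective ridge parameter [26].

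## References

[1] P. Zhao, Y. Zhang, M. Wu, S. C. H. Hoi, M. Tan, J. Huang. Adaptive cost-sensitive online classification. arXiv:1804.02246, 2018.

[2] J. Wang, P. Zhao, S. C. H. Hoi. Cost-sensitive online classification. *IEEE TKDE*, 2014.

[3] N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order Perceptron algorithm. *SIAM J. Comput.*, 2005.

[4] K. Crammer, A. Kulesza, M. Dredze. Adaptive regularization of weight vectors. *NIPS*, 2009.

[5] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[6] H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford. Efficient second order online learning by sketching. *NIPS*, 2016.

[7] Z. Mhammedi, K. Gatmiry. Quasi-Newton steps for efficient online exp-concave optimization. *COLT*, 2023.

[8] Y.-H. Wang, P. Zhao, Z.-H. Zhou. A simple, optimal and efficient algorithm for online exp-concave optimization. *COLT*, 2026.

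[9] H. Bai, Y. Zhang, L. Zhang. Online Newton step without Mahalanobis projections. arXiv:2612.36679, 2026.

[10] S. Jiang, B. Peng, O. Weinstein. The complexity of dynamic least-squares regression. *FOCS*, 2023.

[11] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.

[12] K. L. Clarkson, D. P. Woodruff. Low rank approximation and regression in input sparsity time. *STOC*, 2013.

[13] J. Nelson, H. L. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. *FOCS*, 2013.

[14] F. Krahmer, R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.*, 2011.

[15] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[16] J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.

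[17] M. B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. *SODA*, 2016.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.

[20] B. Kulis, P. L. Bartlett. Implicit online learning. *ICML*, 2010.

[21] S. Yang, Y. Wan, Y. Wang, L. Zhang. Efficient preconditioned optimization methods with Frequent Directions. arXiv:2610.16792, 2026.

[22] M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. *Theory of Computing*, 2020.

[23] G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.

[24] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. *J. ACM*, 2022.

[25] V. Braverman, A. Hassidim, Y. Matias, M. Schain, S. Silwal, S. Zhou. Adversarial robustness of streaming algorithms through importance sampling. *NeurIPS*, 2021.

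[26] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. *ICML*, 2020.
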